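# Activation Functions and Spurious Likelihood Maxima in Wide Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

With enough hidden units, a Restricted Boltzmann Machine (RBM) with any nonlinear activation function can represent every positive distribution on $N$ binary variables. We determine when width also removes the spurious local maxima of the likelihood. Among nonlinear activation functions of at most exponential growth, and for $N\ge 6$, this happens for all target distributions exactly when the activation is an exponential plus an affine term. In that case, with $2^N+N+1$ or more hidden units, every local maximum reproduces the target. In all other cases, including Step and ReLU, every large width has an open set of targets with a nondegenerate spurious maximum. For the Exponential activation we also prove that exact gradient flow learns any given positive target from any fixed nondegenerate Gaussian ensemble of weights and hidden biases, almost surely for all sufficiently large widths.

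## 1 Introduction

Training a neural network means optimizing an objective that is not concave, and a common remedy for bad local optima is to add hidden units. How well this works may depend on the nonlinearity of those units. In this paper we study that dependence for RBMs with binary visible units.

RBMs are universal approximators [1], and the interactions they induce between visible units can be computed for any hidden activation function [2]. Di Sarra and Roudi [3] studied these interactions in Gaussian ensembles of RBMs with Linear, Step, ReLU and Exponential units. From moment calculations and experiments with exact gradient ascent, they predicted that strong higher-order interactions are hard to learn unless the activation is Exponential. They left the analysis of learning itself open.

Earlier work on optimization landscapes gives little reason to expect such an exception. Duplicating a hidden unit can produce local minima [4]. Ding, Li and Sun [5] constructed suboptimal local minima in arbitrarily wide feed-forward networks for essentially every smooth nonlinear activation, the exponential included. Their inputs are generic, which excludes binary inputs. Overparameterized tensor decompositions have bad local minima too [6]. Positive results typically give a path along which the loss does not increase [7, 8], which does not rule out non-strict local optima, or they modify the objective, for instance by adding a regularized exponential neuron [9].

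On the side of dynamics, convergence proofs for wide networks often rely on linearization around the initial point [10]. The mean-field theorem of [11] and its version for energy-based models [12] show that the limit is optimal provided the flow converges; see [13] for a recent extension. RBM training has also been analyzed in high dimension [14] and for a variational objective [15].

We prove that the Exponential activation is indeed exceptional. Among nonlinear activation functions of at most exponential growth, and for at least six visible units, it is the only one, up to rescaling and an added affine term, for which wide RBMs never have a spurious local maximum (Theorem 1). The fully connected statement needs exponentially many hidden units, as any statement about fitting all targets must. For interactions of bounded order, a sparse architecture of polynomial size suffices (Corollary 1). We then show that gradient flow moves Exponential hidden units as an incompressible fluid. This gives convergence to any positive target from any fixed nondegenerate Gaussian ensemble at sufficiently large width, without assuming that the flow converges or that the weights are small (Theorem 2).

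Section 2 defines the model and the learning problem. Section 3 classifies activation functions by their local maxima. Section 4 treats learning from a Gaussian ensemble, and Section 5 discusses the scope of the results. Technical lemmas are proved in the Appendix.

## 2 Restricted Boltzmann Machines

A hidden unit is specified by a probability measure $\rho$ on $\mathbb R$, not a point mass, whose cumulant generating function

$$K(h)=\log\int e^{hz}\rho(dz)$$

is finite for all real $h$. Its *activation function* is $f=K'$, the mean of the unit given input $h$. It is real analytic and strictly increasing. We call it *nonlinear* if it is not affine. By Marcinkiewicz's theorem [16], a polynomial cumulant generating function has degree at most two, so a nonlinear $f$ is not a polynomial.

| Activation function | Hidden law $\rho$ | $f(h)$ |
|---|---|---|
| Linear | standard Gaussian | $h$ |
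| Exponential | Poisson with mean 1 | $e^h$ |
| Step | uniform on $\{0,1\}$ | $1/(1+e^{-h})$ |
| ReLU | standard Gaussian conditioned on $z\ge0$ | $h+e^{-h^2/2}\big/\int_{-\infty}^h e^{-t^2/2}dt$ |

*Table 1: The four hidden units considered in [3].*

We say that $f$ belongs to the **Exponential class** if

$$f(h)=\lambda e^{\alpha h}+\beta h+\gamma,\qquad \alpha\lambda\neq0. \tag{1}$$

Monotonicity forces $\alpha\lambda>0$ and $\beta\ge0$. The hidden variable is then a scaled Poisson variable plus an independent, possibly constant, Gaussian variable. Step and ReLU grow at most linearly, so they are outside this class.

For $v\in\{0,1\}^N$ write $\tilde v=(1,v)$. Hidden unit $\mu=1,\dots,M$ has parameters $\theta_\mu=(c_\mu,w_\mu)\in\mathbb R^{N+1}$ and input $h_\mu(v)=\theta_\mu\cdot\tilde v$. With visible biases $b$ and $\Theta=(b,\theta_1,\dots,\theta_M)$, the visible distribution is

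$$p_\Theta(v)=\frac{e^{F_\Theta(v)}}{Z},\qquad F_\Theta(v)=b\cdot v+\sum_{\mu=1}^M K(h_\mu(v)). \tag{2}$$

### 2.1 Learning a ground truth

As in [3], learning a ground truth $p_{gt}$ means maximizing

$$L(\Theta)=\sum_v p_{gt}(v)\log p_\Theta(v),$$

or equivalently minimizing $D=D_{KL}(p_{gt}\Vert p_\Theta)$. A distribution is *positive* if every state has positive probability. Let $r=p_{gt}-p_\Theta$ be the *residual*, and write $\langle r,g\rangle=\sum_v r(v)g(v)$. Then

$$\nabla_bL=\langle r,v\rangle,\qquad \nabla_{\theta_\mu}L=\langle r,f(h_\mu)\tilde v\rangle. \tag{3}$$

The second derivative of $L$ in the direction $(\eta,\xi_1,\dots,\xi_M)$ is

$$\sum_\mu\big\langle r,f'(h_\mu)(\xi_\mu\cdot\tilde v)^2\big\rangle-\operatorname{Var}_{p_\Theta}\Big(\eta\cdot v+\sum_\mu f(h_\mu)\,\xi_\mu\cdot\tilde v\Big). \tag{4}$$

Local maxima are finite points of parameter space and need not be strict. A local maximum is *exact* if $p_\Theta=p_{gt}$, *spurious* if it is not global, and *nondegenerate* if (4) is negative definite. A nondegenerate maximum attracts gradient flow from a neighborhood. By the implicit function theorem, it also persists under small changes of $p_{gt}$.

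## 3 Local maxima of the likelihood

**Theorem 1.** *Let $f$ be a nonlinear activation function.*

**(a)** *If $f$ is in the Exponential class and $M\ge2^N+N+1$, then for every ground truth every local maximum of $L$ is exact. Exact maxima exist whenever the ground truth is positive.*

**(b)** *Suppose that $f$ is not in the Exponential class, that $|f(h)|\le Ce^{C|h|}$ on $\mathbb R$ for some $C$, and that $N\ge6$. For every $M\ge1$ there is a nonempty open set of positive ground truths for which $L$ has a nondegenerate local maximum with $D>10^{-4}$.*

**(c)** *Under the hypotheses of (b), let $p^0$ be a positive distribution whose marginals on all sets of at most eight sites are uniform. For every $M\ge1$ and $\varepsilon>0$, there is a nonempty open set of ground truths within $\varepsilon$ of $p^0$ for which $L$ has a nondegenerate, inexact local maximum with $p_\Theta$ within $\varepsilon$ of the uniform distribution.*

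*In (b) and (c), once $M$ exceeds a threshold depending only on $f$, $N$ and, in (c), $p^0$, the ground truths are exactly representable. The maxima are then spurious.*

Part (c) applies to the pure $s$-body spin model

$$p^0(v)\propto\exp\Big[J\prod_{i\le s}(2v_i-1)\Big]$$

for any $s\ge9$ and any strength $J$. It also applies to positive approximations of eight-wise uniform distributions supported on $O(N^4)$ states, which exist by [17]. For these the spurious maximum has $D\ge N\log2-O(\log N)$.

### 3.1 The Exponential class

We prove a more general statement. Each hidden unit may have a *receptive field* $S\subseteq\{1,\dots,N\}$, outside which its weights are fixed at zero. The objective may be any function $\mathcal L(F_\Theta|_{\mathcal B})$, where $\mathcal B\subseteq\{0,1\}^N$ and $\mathcal L:\mathbb R^{\mathcal B}\to\mathbb R$ is differentiable and invariant under adding constants. Here $r$ denotes $\nabla\mathcal L$, which for the likelihood is the residual. Let $\mathcal B_S$ be the set of restrictions to $S$ of the states in $\mathcal B$.

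**Proposition 1.** *Let $f$ be in the Exponential class, and let a nonempty set $S$ be the receptive field of more than $|\mathcal B_S|+|S|$ hidden units. Then the marginal of $r$ on $S$ vanishes at every local maximum.*

Moving amplitudes along a linear dependence between units is an idea of [7]. We use such dependences to move the *weights* without changing the model.

*Proof.* Freeze all hidden units other than those with receptive field $S$. Rescale the weights of the latter by $\alpha$, and put $a_\mu=(\lambda/\alpha)e^{\alpha c_\mu}>0$. Since $v_i^2=v_i$, up to a constant and the frozen terms,

$$F_\Theta(v)=b'\cdot v+\sum_\mu a_\mu e^{w_\mu\cdot v}+\frac{\beta}{\alpha^2}\sum_{i<j}\Big(\sum_\mu w_{i\mu}w_{j\mu}\Big)v_iv_j. \tag{5}$$

Here $b'-b$ is a smooth function of the hidden parameters, so we may use $(b',a,w)$ as coordinates.

Suppose $\Theta^0$ maximizes the objective on an open set $\mathcal U$. Let $X$ be the set of points of $\mathcal U$ where $F_\Theta-F_{\Theta^0}$ is constant on $\mathcal B$. Every point of $X$ is a local maximum, with the same $r$. Define

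$$P(w)=\sum_{v\in\mathcal B}r(v)e^{w\cdot v},\qquad w\in\mathbb R^S.$$

Distinct exponentials are linearly independent, so it suffices to show that $P\equiv0$. Suppose not. Then the analytic function $P$ has a finite order of vanishing at each point.

*Step 1: fix the orders of vanishing.* Stationarity in $a_\mu$ gives $P(w_\mu)=0$ throughout $X$. Choose a point of $X$ that minimizes the sum over $\mu$ of the orders of vanishing of $P$ at $w_\mu$. Each order is upper semicontinuous. After shrinking $\mathcal U$ around this point, each order is therefore a constant $n_\mu\ge1$ on $X$.

*Step 2: find a curve of amplitudes.* At this point let

$$\mathcal R=\Big\{y:\ \sum_\mu y_\mu e^{w_\mu\cdot v}=0\ \text{ for all }v\in\mathcal B\Big\}.$$

There are only $|\mathcal B_S|$ distinct equations, so $\dim\mathcal R>|S|$. Small changes of $a$ within $a+\mathcal R$ stay in $X$. On the positive part of this affine space consider

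$$\Pi(a)=\sum_\mu(\log a_\mu)\,w_\mu\in\mathbb R^S.$$

Move $a$ slightly within $a+\mathcal R$ to a point where the rank of $d\Pi$ is locally maximal, and hence locally constant. The constant rank theorem gives a smooth curve $a(t)\in a+\mathcal R$ with $a(0)=a$, $a'(0)\ne0$ and $\Pi(a(t))=\Pi(a)$. Setting $x_\mu(t)=\log(a_\mu(t)/a_\mu)$, we have

$$\sum_\mu a_\mu e^{x_\mu(t)}e^{w_\mu\cdot v}=\sum_\mu a_\mu e^{w_\mu\cdot v}\quad(v\in\mathcal B),\qquad \sum_\mu x_\mu(t)\,w_\mu=0. \tag{6}$$

*Step 3: transfer the curve to the weights.* Fix any $i\in S$. Keep $a$ and $b'$ fixed, and replace $w_{i\mu}$ by $w_{i\mu}+x_\mu(t)$ for every $\mu$. The exponential sum in (5) is trivially unchanged when $v_i=0$. It is unchanged when $v_i=1$ by the first identity in (6). The pair couplings in (5) are unchanged by the second identity. The new point thus lies in $X$ for small $t$.

Choose $\mu$ with $x_\mu'(0)\neq0$; this choice does not depend on $i$. By Steps 1 and 3, every derivative of $P$ of order $n_\mu-1$ vanishes on a segment through $w_\mu$ in each coordinate direction. Hence every derivative of order $n_\mu$ vanishes at $w_\mu$, contradicting the definition of $n_\mu$. ∎

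*Proof of Theorem 1(a).* The first assertion is Proposition 1 with $S=\{1,\dots,N\}$ and $\mathcal B=\{0,1\}^N$.

For the second, the $2^N$ functions $e^{w\cdot v}$ with $w\in\{-1,1\}^N$ form a basis of the functions on the cube, being tensor products of one-site bases. All coefficients of the constant function in this basis are positive, because

$$1=\frac{e^{v_i}+e\cdot e^{-v_i}}{1+e}\qquad\text{for }v_i\in\{0,1\}.$$

So any function has positive coefficients after a large constant is added. Use these weights in (5), and give the remaining units zero weights. Then choose $a$ to represent $\log p_{gt}$ minus the fixed pair term, up to a constant. ∎

Proposition 1 also gives statements at polynomial width.

**Corollary 1.** *Let $f$ be in the Exponential class.*

1. *Assign $2^s+s+1$ hidden units to each set of $s$ sites. For every ground truth, every local maximum of $L$ matches all $s$-site marginals and maximizes the likelihood among all models with interactions of order at most $s$.*
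2. *For a fully connected RBM with $M>n(N+1)+N$, every local maximum of the pseudo-likelihood of $n$ samples is global.*

*Proof.* In the first case $F_\Theta$ has degree at most $s$. By Proposition 1 it is a stationary point of the likelihood on the space of such functions, where the likelihood is concave. In the second case the objective is a concave function of the values of $F_\Theta$ at the samples and their Hamming neighbors. There are at most $n(N+1)$ such states, and Proposition 1 gives $r=0$. ∎

The width in Theorem 1(a) is optimal up to a factor of order $N$. If $(M+1)(N+1)<2^N$, there are fewer than $2^N-1$ parameters, so almost no ground truth has an exact maximum.

### 3.2 All other activation functions

We will stack all hidden units at one point and choose a residual that holds them there, as in [4, 5]. The difficulty is to decide for which $f$ such a residual exists on binary inputs. The only obstruction turns out to be a differential equation.

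**Lemma 1.** *Let $f$ be nonlinear, outside the Exponential class, and of at most exponential growth. Suppose*

$$q_2f'+q_1f+q_0\equiv0, \tag{7}$$

*where the $q_i$ are real polynomials, not all zero, with $\deg q_2\le2$ and $\deg q_1,\deg q_0\le1$. Then $q_2$ has degree exactly one.*

The proof is in Appendix A.1. It follows that a relation (7), if one exists, is unique up to a scalar, since two independent relations could be combined to lower the degree of $q_2$. Let $h_*$ be the root of $q_2$ if there is a relation, and put $h_*=0$ otherwise.

**Lemma 2.** *Let $f$ be as in Lemma 1 and $N\ge6$. There are pairs $(c,w)$ arbitrarily close to $(h_*,0)$ with the following property. For $h(v)=c+w(v_1+\dots+v_6)$, some function $\psi(v)$ depending only on $v_1,\dots,v_6$ satisfies*

$$\langle\psi,\tilde v\rangle=0,\qquad\langle\psi,f(h)\tilde v\rangle=0,\qquad\langle\psi,f'(h)\tilde v\tilde v^{\mathsf T}\rangle\ \text{ is negative definite}. \tag{8}$$

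*Proof.* First let $N=6$. Let $g_1,\dots,g_k$, with $k\le7$, be a basis of

$$V=\operatorname{span}\{1,\ h,\ f,\ hf,\ f',\ hf',\ h^2f'\}.$$

The $g_i$ are analytic and linearly independent, so their Wronskian $W$ is not identically zero. Taking finite differences,

$$\det\big[g_i(c+jw)\big]_{1\le i\le k,\ 0\le j<k}=w^{k(k-1)/2}\big(W(c)+O(w)\big).$$

This determinant is therefore a nonzero analytic function of $(c,w)$, and it is nonzero on a dense set. Choose $(c,w)$ in that set with $w>0$ small and $c<h_*<c+6w$. An element of $V$ that vanishes at the seven points $c,c+w,\dots,c+6w$ then vanishes identically.

As $\psi$ ranges over the solutions of the two equations in (8), the matrices $\langle\psi,f'(h)\tilde v\tilde v^{\mathsf T}\rangle$ form a linear space. Suppose it contains no negative definite matrix. Separating it from the open cone of such matrices gives a nonzero positive semidefinite matrix $Q$ orthogonal to it. By linear duality, there are affine functions $A_1,A_0$ with

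$$f'(h(v))\,\tilde v^{\mathsf T}Q\tilde v+f(h(v))A_1(v)+A_0(v)=0\qquad\text{on }\{0,1\}^6.$$

Average this identity over permutations of the sites, which leave $h(v)$ unchanged. The three coefficients become polynomials $q_2,q_1,q_0$ in $h$, of degrees at most $2,1,1$. Thus (7) holds at the seven points, and hence identically.

The values of $q_2$ at these points are nonnegative. They are not all zero, because the vectors $\tilde v$ span $\mathbb R^7$. By Lemma 1, $q_2$ has degree one and vanishes at $h_*\in(c,c+6w)$. It is therefore negative at an endpoint, a contradiction.

For $N>6$ use the same $\psi$. Write any affine function as $A(v_1,\dots,v_6)+\sum_{j>6}\xi_j(2v_j-1)$. Summing over the extra sites shows that the two equations in (8) persist. The quadratic form becomes

$$2^{N-6}\Big[\langle\psi,f'(h)A^2\rangle+\langle\psi,f'(h)\rangle\sum_{j>6}\xi_j^2\Big],$$

with the pairings taken on six sites. This is negative definite, since $\langle\psi,f'(h)\rangle<0$ by the case $A=1$. ∎

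The next lemma, proved in Appendix A.2, shows that the maxima we construct are not due to a lack of capacity.

**Lemma 3.** *If $f$ is nonlinear and $\mathcal P$ is a compact set of positive distributions, then for all sufficiently large $M$ every element of $\mathcal P$ is of the form $p_\Theta$.*

*Proof of Theorem 1(b) and (c).* Fix $M$, and take $(c,w,\psi)$ from Lemma 2. Give every hidden unit the input $h(v)$. Set $b_i=-Mf(c)w$ for $i\le6$ and $b_i=0$ otherwise. Then $F_\Theta$ is constant up to $O(Mw^2)$. By choosing $w$ small, we can make $p_\Theta$ as close as we wish to the uniform distribution $p^{\rm unif}$.

For (b), arrange that $p_\Theta\ge\frac34p^{\rm unif}$, scale $\psi$ so that $\max|\psi|=2^{-N-1}$, and set

$$p_{gt}=p_\Theta+\psi.$$

This is a probability distribution with $p_{gt}\ge\frac14p^{\rm unif}$, and its residual is $\psi$. By (3) and (8), $\Theta$ is stationary. By (8), expression (4) is negative if some $\xi_\mu\ne0$. If all $\xi_\mu=0$, it equals $-\operatorname{Var}_{p_\Theta}(\eta\cdot v)$, which is negative for $\eta\ne0$. So $\Theta$ is a nondegenerate local maximum.

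Since $\psi$ sums to zero and depends on six sites, $\Vert\psi\Vert_1\ge2^{-6}$. Pinsker's inequality gives $D\ge2^{-13}>10^{-4}$.

For (c), set

$$p_{gt}=p_\Theta+(p^0-p^{\rm unif})+t\psi,\qquad t>0.$$

Choosing $w$ and then $t$ small makes $p_{gt}$ arbitrarily close to $p^0$. Each entry of $\tilde v$, $f(h)\tilde v$ and $f'(h)\tilde v\tilde v^{\mathsf T}$ depends on at most eight sites, so it is orthogonal to $p^0-p^{\rm unif}$. The residual therefore satisfies (8). In particular it is nonzero, and $\Theta$ is again a nondegenerate local maximum.

In both cases the maximum persists on an open set of ground truths. These sets can be taken inside $\{p\ge p^{\rm unif}/8\}$ and $\{p\ge p^0/2\}$ respectively. Both are compact and independent of $M$, so Lemma 3 gives the last assertion of the theorem. ∎

The growth hypothesis cannot be removed from (b). The function $f(h)=\int_0^\infty e^{th-t^2/2}dt$ is the activation of the infinitely divisible law with Lévy measure $t^{-1}e^{-t^2/2}dt$ on $t>0$, and it satisfies $f'=hf+1$. At a stationary point, (3) then gives $\langle r,f'(h_\mu)\rangle=0$ for all $\mu$. If $M>2^N$, the functions $f(h_\mu)$ are linearly dependent, so (4) vanishes along some change of the hidden biases. No local maximum is then nondegenerate.

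## 4 Learning from an ensemble of random RBMs

A landscape without spurious maxima may still let gradient ascent stall at a saddle or drift to infinity. We now exclude both for wide Exponential RBMs drawn from a Gaussian ensemble.

**Theorem 2.** *Let $f(h)=e^h$. Fix $N$, a positive ground truth, and a nondegenerate Gaussian law $\Gamma$ on $\mathbb R^{N+1}$. Draw $\theta_1,\theta_2,\dots$ independently from $\Gamma$. For each $M$, run the gradient flow $\dot\Theta=\nabla L$ from $b=0$ and $\theta_1,\dots,\theta_M$. There are constants $T_0,\kappa>0$, depending only on $p_{gt}$ and $\Gamma$, such that almost surely, for all sufficiently large $M$,*

$$D(t)\le e^{-\kappa M(t-T_0)}\qquad\text{for all }t\ge T_0,$$

*and $\Theta(t)$ converges to an exact maximum.*

The mean and covariance of $\Gamma$ are arbitrary. For weights of mean $w_0$ and variance $\sigma^2$, the theorem thus covers both sides of the transition $w_0+\sigma^2/2=\log2$ found in [3], including the side where the mean interactions grow with their order.

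### 4.1 A conserved volume

By (3), all hidden units obey the same equation,

$$\dot\theta=\sum_{u\in\{0,1\}^N}r_t(u)\,e^{\theta\cdot\tilde u}\,\tilde u. \tag{9}$$

We study it for an arbitrary *control*, meaning a measurable function $t\mapsto r_t$ on $[0,T]$ with $|r_t(u)|\le1$ and $\sum_ur_t(u)=0$. Let $\mathbf 1$ be the all-ones vector in $\mathbb R^{N+1}$. Since $\tilde u$ has entries in $\{0,1\}$,

$$\operatorname{div}\big(e^{-\mathbf 1\cdot\theta}e^{\theta\cdot\tilde u}\,\tilde u\big)=e^{(\tilde u-\mathbf 1)\cdot\theta}\,(\tilde u-\mathbf 1)\cdot\tilde u=0.$$

By Liouville's formula, for every control the flow of (9) preserves, wherever it is defined, the measure

$$\nu(d\theta)=e^{-\mathbf 1\cdot\theta}\,d\theta. \tag{10}$$

This conservation law forces any nonzero control to drive some units at very high speed. Put $\ell=(N+2)^{-1/2}$. Let $G_\Delta$ be the set of initial points for which there are times $0\le t<t'\le T$ with $t'-t\le\Delta$, such that the solution exists on $[0,t']$ and $|\theta(t')-\theta(t)|>\ell$. This set is open.

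**Lemma 4.** *If the control is not zero almost everywhere, then $\sup_{\Delta>0}\Gamma(G_\Delta)/\Delta=\infty$.*

We also need a standard continuity property. Both lemmas are proved in Appendix A.3.

**Lemma 5.** *Let $r^n$ and $r$ be controls with $\int_0^tr^n_s\,ds\to\int_0^tr_s\,ds$ uniformly on $[0,T]$. Suppose the solutions for $r$ from a compact set of initial points exist on $[0,t']$. Then the solutions for $r^n$ exist there for large $n$, and they converge to those for $r$ uniformly in time and in the initial point.*

### 4.2 Convergence to the ground truth

*Proof of Theorem 2.* At the initial point, $D(0)\le N\log2+\max_v\sum_\mu e^{\theta_\mu\cdot\tilde v}$. By the strong law of large numbers, almost surely $D(0)\le C_0M$ for large $M$, where $C_0$ depends only on $\Gamma$. Almost surely, the empirical law of the initial points also converges weakly to $\Gamma$. Fix an outcome with both properties; the rest of the proof is deterministic.

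Since $\dot D=-|\dot\Theta|^2$ and $D\ge0$, the flow exists for all time, and

$$\frac1M\sum_\mu\int_0^\infty|\dot\theta_\mu|^2dt\le C_0. \tag{11}$$

*Step 1: the integrated residual vanishes.* Let $r^M_t$ be the residual at width $M$. We claim that for every fixed $T$,

$$\sup_{t\le T}\Big|\int_0^tr^M_s\,ds\Big|\longrightarrow0\qquad(M\to\infty). \tag{12}$$

If not, the Arzelà–Ascoli theorem gives a subsequence along which these integrals converge uniformly to the integral of a nonzero control $r$. Form the sets $G_\Delta$ for this control.

Fix $\Delta$, and take a compact subset of $G_\Delta$ carrying at least half of its $\Gamma$-measure. Cover it by finitely many open balls, on the closure of each of which one pair $t,t'$ witnesses membership in $G_\Delta$. By Lemma 5, for large $M$ in the subsequence, every unit starting in these balls travels a distance at least $\ell$ in a time at most $\Delta$. By Cauchy–Schwarz, such a unit has $\int|\dot\theta_\mu|^2dt\ge\ell^2/\Delta$.

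By weak convergence, the fraction of units starting in these balls has lower limit at least $\Gamma(G_\Delta)/2$. Hence (11) gives $\Gamma(G_\Delta)/\Delta\le2C_0/\ell^2$ for every $\Delta$. This contradicts Lemma 4 and proves (12).

*Step 2: a lower bound on the gradient.* Consider the $2^N$ points $\vartheta_k=(0,w)$ with $w\in\{-1,1\}^N$. The functions $e^{\vartheta_k\cdot\tilde v}$ form a basis. By continuity there are $\delta\in(0,1/2)$ and $\kappa_0>0$ such that

$$\sum_k\big\langle r,e^{\vartheta'_k\cdot\tilde v}\big\rangle^2\ge\kappa_0|r|^2\qquad\text{whenever }|\vartheta'_k-\vartheta_k|\le2\delta\text{ for all }k.$$

Call a unit a *reference unit* if it starts within $\delta$ of some $\vartheta_k$. For large $M$ there are at least $\kappa_1M$ of them for each $k$, where $\kappa_1>0$ depends only on $\Gamma$. As long as none has moved by more than $\delta$,

$$-\dot D\ge\sum_\mu\dot c_\mu^2\ge\kappa_0\kappa_1M|r|^2.$$

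Let $p_{\min}=\min_vp_{gt}(v)$. If $|r|\le p_{\min}/2$, then $D\le\sum_vr(v)^2/p_\Theta(v)\le2|r|^2/p_{\min}$. So in all cases $|r|^2\ge\frac14p_{\min}^2\min(D,1)$. While the reference units stay in place, we therefore have

$$\dot D\le-\kappa M\min(D,1),\qquad\kappa=\tfrac14\kappa_0\kappa_1p_{\min}^2. \tag{13}$$

*Step 3: the reference units never leave.* Put $T_0=C_0/\kappa$. By (12) and Lemma 5 with the zero control, for large $M$ the reference units move by less than $\delta/2$ during $[0,T_0+1]$. Then (13) gives $D(T_0)\le1$. It also gives $D(t)\le e^{-\kappa M(t-T_0)}$ from $T_0$ until some reference unit has moved by $\delta$.

Until that time, the speed of a reference unit is at most $C|r|\le C'\sqrt D$, by Pinsker's inequality. Its displacement after $T_0+1$ is thus $O(e^{-\kappa M/2})$, which is less than $\delta/2$ for large $M$. So that time never comes, and the bound on $D$ holds for all $t\ge T_0$.

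Finally, $\int_n^{n+1}|\dot\Theta|\,dt\le\sqrt{D(n)}$ is summable in $n$. Hence $\Theta(t)$ converges, and $D=0$ at the limit. ∎

By (12) and Lemma 5, the units that start in any fixed bounded region hardly move up to time $T_0$. An initial error of order $M$ is therefore removed by a vanishing fraction of the units, drawn from the tails of the ensemble.

## 5 Discussion

Theorem 1 gives a precise sense in which the Exponential activation is special for learning, as proposed in [3]. All nonlinear hidden units can represent a given positive ground truth. Among those with at most exponential growth, and for $N\ge6$, only the Exponential class guarantees that every local maximum of a wide RBM reproduces it.

The reason is that for an Exponential unit, changing a weight $w_{i\mu}$ rescales the unit's contribution on the half of the cube where $v_i=1$ and does nothing on the other half. Redundant units can then move in every coordinate direction while the visible distribution stays fixed. Binary inputs are essential here, as they are for the conservation law (10).

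The results have several limits.

- The ground truths in Theorem 1(b) and (c) depend on $M$, and we give no lower bound on the size of the basins. We do not show that Step or ReLU machines typically fail from a random start, and we do not cover the case $N=3$ used in most experiments of [3].
- Theorem 2 concerns exact gradients in continuous time and gives no explicit bound on the width.
- Theorem 2 needs random hidden biases and a law $\Gamma$ independent of $M$, so it excludes the scaling $\sigma=g/\sqrt M$.

A natural next step is a quantitative version of Theorem 2 for the sparse architecture of Corollary 1. It is also open whether the faster-growing activation at the end of Section 3.2 has degenerate spurious maxima at large width.

## Appendix

### A.1 Proof of Lemma 1

The moment generating function $e^K$ extends to an entire function that is positive on $\mathbb R$. Its logarithmic derivative $f$ is therefore meromorphic on $\mathbb C$. The poles of $f$ are simple, non-real, and come in conjugate pairs. Identity (7) extends to $\mathbb C$. We exclude three cases.

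*Case $q_2=0$.* Then $q_1\ne0$ and $f=-q_0/q_1$. Since $f$ has no real pole, it is affine, a contradiction.

*Case $q_2$ a nonzero constant.* Then $f'=(A+Bh)f+E_0+E_1h$ with real coefficients.

If $A=B=0$, then $f'$ is affine and nonnegative, hence constant, so $f$ is affine. If $B=0$ and $A\ne0$, then $f$ is a multiple of $e^{Ah}$ plus an affine function. It is thus affine or in the Exponential class. Both are excluded.

If $B\ne0$, set $g=f+E_1/B$ and translate $h$. The equation becomes $g'=Bhg+E$ for some constant $E$, with solution

$$g(h)=e^{Bh^2/2}\Big(g(0)+E\int_0^he^{-Bt^2/2}dt\Big).$$

For $B<0$ this tends to zero at both $+\infty$ and $-\infty$, contradicting strict monotonicity. For $B>0$ the bracket has the limits $g(0)\pm E\sqrt{\pi/(2B)}$. They are not both zero, since $g\not\equiv0$. This contradicts the growth hypothesis.

*Case $\deg q_2=2$.* A pole of $f$ is a double pole of $f'$, so by (7) it is a root of $q_2$. For large complex $h$, (7) gives $|f'(h)|\le C(|f(h)|+1)/|h|$. Gronwall's inequality along rays shows that $f$ grows at most polynomially, so $f$ is rational.

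Since $f$ is not a polynomial, it has a conjugate pair of poles, and these are the two simple roots of $q_2$. At such a pole $\zeta$, with residue $n\ne0$, the left side of (7) has residue $n\,(q_1(\zeta)-q_2'(\zeta))$. Thus the affine functions $q_1$ and $q_2'$ agree at two points, so they are equal.

Now (7) reads $(q_2f)'=-q_0$, so $q_2f$ is a polynomial of degree at most two. Then $f$ has the same finite limit at $+\infty$ and $-\infty$, contradicting strict monotonicity. ∎

### A.2 Proof of Lemma 3

We produce one interaction at a time; a similar construction for binary hidden units appears in [18]. Put $\sigma_i=2v_i-1$ and expand

$$\log p=\sum_SJ_S\prod_{i\in S}\sigma_i.$$

The couplings $J_S$ are bounded on $\mathcal P$. The normalization and the visible biases supply the terms with $|S|\le1$.

Let $|S|=s\ge2$. Since $K$ is not a polynomial, we can choose $c$ with $K^{(s)}(c)\ne0$. Take one hidden unit with input $c+t\sum_{i\in S}\epsilon_i\sigma_i$ for each $\epsilon\in\{-1,1\}^S$ with $\prod_i\epsilon_i=1$. Their total contribution is invariant under flipping an even number of spins in $S$. It therefore equals a constant plus $J(t)\prod_{i\in S}\sigma_i$, where

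$$J(t)=\frac12\sum_{\epsilon\in\{-1,1\}^S}\Big(\prod_i\epsilon_i\Big)K\Big(c+t\sum_i\epsilon_i\Big)=2^{s-1}K^{(s)}(c)\,t^s+o(t^s).$$

Using the sign vectors with $\prod_i\epsilon_i=-1$ gives $-J(t)$ instead. So one such group of units realizes any coupling in an interval around zero, and a bounded number of groups realizes each $J_S$. Give any remaining units zero weights. ∎

### A.3 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* The control is nonzero and sums to zero over states. So there are a state $v$ and a time $t_1\le T$ with

$$\int_0^{t_1}r_t(v)\,dt=\eta>0.$$

Put $|v|=\sum_iv_i$ and $d=1+|v|$. Use the coordinates

$$h=\theta\cdot\tilde v,\qquad y=\theta-\frac hd\,\tilde v\in\tilde v^\perp.$$

Since $\mathbf 1\cdot\tilde v=d$, the measure $\nu$ is proportional to $e^{-h}e^{-\mathbf 1\cdot y}\,dh\,dy$.

For a large parameter $\Lambda$, define

$$y^\Lambda=\Lambda\,(-|v|,\ 2v_1-1,\dots,2v_N-1).$$

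Then $y^\Lambda\cdot\tilde u$ is $-\Lambda$ times the Hamming distance from $u$ to $v$. In particular $y^\Lambda\perp\tilde v$. Below, $C$ denotes constants independent of $\Lambda$.

Consider the tube $\mathcal T=\{|y-y^\Lambda|\le2\}$. Since $0<\tilde u\cdot\tilde v/d\le1$, in the tube we have $e^{\theta\cdot\tilde u}\le Ce^{-\Lambda}(1+e^h)$ for every $u\ne v$. With $x=e^{-h}$, equation (9) gives there

$$|\dot y|\le Ce^{-\Lambda}(1+e^h),\qquad|\dot x+d\,r_t(v)|\le Ce^{-\Lambda}(1+x). \tag{14}$$

Fix $h_0\ge0$ with $e^{-h_0}\le\eta/2$. For integers $j\ge0$, define

$$E=\{h_0\le h\le h_0+1,\ |y-y^\Lambda|\le1\},\qquad\Omega_j=\mathcal T\cap\{j\le h\le j+1\}.$$

The form of $\nu$ gives $\nu(\Omega_j)\le Ce^{-j}\nu(E)$.

Draw an initial point from $\nu$ restricted to $E$ and normalized. The flow is injective and preserves $\nu$. At any fixed time, the probability that the solution exists and lies in $\Omega_j$ is therefore at most $\nu(\Omega_j)/\nu(E)$. If $\tau_j$ is the total time spent in $\Omega_j$ during $[0,t_1]$, it follows that

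$$\mathbb E\,\tau_j\le C_1e^{-j}, \tag{15}$$

with $C_1$ independent of $\Lambda$ and $j$.

Let $H=\lfloor e^{\Lambda/2}\rfloor$, with $\Lambda$ so large that $H>h_0+2$. Stop the solution at the first time $\tau$ when $|y-y^\Lambda|=2$, or $h=H$, or $t=t_1$. By (14) and Gronwall's inequality, $x\le C$ before this time. The solution thus stays in a compact set and exists up to $\tau$.

For large $\Lambda$ we cannot have $\tau=t_1$, since (14) would give

$$0<x(t_1)\le\eta/2-d\eta+Ce^{-\Lambda}<0.$$

To leave through the side of the tube, $y$ must travel a distance at least one. By (14) and (15),

$$\mathbb E\int_0^\tau|\dot y|\,dt\le Ce^{-\Lambda}\Big(2t_1+\sum_{j=0}^{H-1}e^{j+1}\,\mathbb E\,\tau_j\Big)\le Ce^{-\Lambda}H\longrightarrow0.$$

So for large $\Lambda$, the solution reaches $h=H$ inside the tube with probability at least $3/4$.

Put $\Delta=4C_1e^{-(H-1)}$. By (15) and Markov's inequality, $\tau_{H-1}\le\Delta$ with probability at least $3/4$. When both events occur, the final passage from $h=H-1$ to $h=H$ takes time at most $\Delta$ and covers a distance at least $d^{-1/2}>\ell$. Hence $\nu(G_\Delta\cap E)\ge\nu(E)/2$.

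The density of $\nu$ varies by a bounded factor on $E$, and the volume of $E$ does not depend on $\Lambda$. So $G_\Delta\cap E$ has Lebesgue measure at least $1/C$. The density of $\Gamma$ on $E$ is at least $e^{-C\Lambda^2}$. Therefore

$$\frac{\Gamma(G_\Delta)}{\Delta}\ge\frac1C\exp\big(\lfloor e^{\Lambda/2}\rfloor-C\Lambda^2\big)\longrightarrow\infty\qquad(\Lambda\to\infty).\qquad∎$$

*Proof of Lemma 5.* Put $X_u(\theta)=e^{\theta\cdot\tilde u}\tilde u$. Solutions $\theta^n$ and $\theta$ with the same initial point satisfy

$$\theta^n(t)-\theta(t)=\sum_u\int_0^tr^n_s(u)\big[X_u(\theta^n(s))-X_u(\theta(s))\big]ds+\sum_u\int_0^t\big[r^n_s(u)-r_s(u)\big]X_u(\theta(s))\,ds.$$

The functions $s\mapsto X_u(\theta(s))$ are bounded and Lipschitz, uniformly over the compact set of initial points. Integration by parts shows that the second sum tends to zero uniformly. The fields $X_u$ are Lipschitz on a ball containing all the limiting trajectories in its interior. Gronwall's inequality, applied until $\theta^n$ leaves that ball, shows that it does not leave for large $n$ and that it converges uniformly. ∎

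## References

[1] N. Le Roux and Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation* 20, 2008.

[2] N. Bulso and Y. Roudi. Restricted Boltzmann machines as models of interacting variables. *Neural Computation* 33, 2021. arXiv:2103.15917.

[3] G. di Sarra and Y. Roudi. Activation functions, statistics and learning of higher-order interactions in restricted Boltzmann machines. arXiv:2605.19178, 2026.

[4] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.

[5] T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.

[6] X. Wang, C. Wu, J. D. Lee, T. Ma and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. arXiv:2010.11356, 2020.

[7] B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

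[8] L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research* 20, 2019.

[9] S. Liang, R. Sun, J. D. Lee and R. Srikant. Adding one neuron can eliminate all bad local minima. *NeurIPS*, 2018.

[10] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[11] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[12] C. Domingo-Enrich, A. Bietti, E. Vanden-Eijnden and J. Bruna. On energy-based models with overparametrized shallow neural networks. arXiv:2104.07531, 2021.

[13] R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

[14] Y. Xu, F. Krzakala and L. Zdeborová. Learning with restricted Boltzmann machines: asymptotics of AMP and GD in high dimensions. arXiv:2505.18046, 2025.

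[15] Y. Khoo and J. Pan. Understanding gradient dynamics of restricted Boltzmann machines for variational inference. arXiv:2612.05267, 2026.

[16] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* 44, 1939.

[17] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7, 1986.

[18] G. Bresler, F. Koehler, A. Moitra and E. Mossel. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262, 2018.
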